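# Strategic Decision-Making without Ill-Posedness: Rate-Optimal RL with Envelope Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strategic MDP, a principal faces myopic agents whose private types confound her rewards and transitions, and she must learn from one population a policy for another. Existing guarantees use her actions as instruments. They scale with a measure of ill-posedness that can be infinite even with two actions and two observations. We remove this measure altogether. Suppose that, during training only, the principal may announce lotteries over her actions and pay a bonus of at most $\beta$. From a bonus with a random phase we build an *envelope instrument*. It depends on the agent's endogenous choice, yet it is exactly valid for every utility-maximizing agent, and its strength follows from utility maximization as well. Under general function approximation, our algorithm PEEL has suboptimality $\tilde O(C/(\beta\sqrt K))$ after $K$ episodes when agents control their observations, where $C$ measures coverage of types and states. Under moral hazard the rate is the square root of this. Both rates are minimax optimal in $K$, $\beta$ and $C$, up to logarithms. For multi-step problems the planner must know the target's outcomes under one status quo action. We prove that learning is impossible in general without this knowledge, without the lotteries, or without the bonus.

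## 1 Introduction

A lender, a school or a platform announces a rule, and the people subject to it adapt according to their private costs and abilities. The same hidden traits also affect the outcome. The resulting data are confounded, and conclusions drawn from them need not hold for a different group of people.

Yu, Yang and Fan (2022) formalized this problem as the *strategic MDP*. Building on Harris et al. (2022), they showed that the principal's state and action form a valid instrument. Their offline algorithm PLAN learns a policy for a target population at rate $1/\sqrt K$, and Hu et al. (2025) obtained the same rate online. Both bounds carry a measure of ill-posedness, which compares the size of a model error with the part of it that the instrument detects. Both also need a class of test functions containing the conditional expectation of every model error.

The ill-posedness factor reflects a real obstacle. An action can move individual agents a great deal and leave the distribution of observations unchanged, because different types move in opposite directions. The data may then say nothing about a target population in which one type dominates. This raises a basic question: *can the principal create a strong instrument when she does not know how the agents in her data behave?*

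We show that she can, using a part of the model that the earlier analyses leave unused: agents maximize utility. The principal offers a small bonus that oscillates, with a random phase, in the disagreement between two candidate models. She records the slope of the bonus at the point the agent selects. By the envelope theorem this slope has mean zero for every type, so it is a valid instrument. Its covariance with the disagreement is proportional to the agent's *option value* of the bonus. Option values are nonnegative, so types cannot cancel. A lottery over actions makes the option value large whenever the disagreement matters for decisions.

### Main Contributions

First, we construct an instrument that is valid and strong for every type, with no smoothness, convexity or finiteness condition on the agent's problem (Theorem 4.1).

Second, we propose **p**essimistic **e**limination with **e**nve**l**ope instruments (PEEL). Its guarantee involves no ill-posedness measure, no test function class and no model of the source population (Theorem 5.1).

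Third, we prove matching lower bounds. For a fixed horizon and class dimension, an $\varepsilon$-optimal policy requires
$$\tilde\Theta\Big(\frac{C^2}{\beta^2\varepsilon^2}\Big)\ \text{episodes if agents control their observations},\qquad \tilde\Theta\Big(\frac{C^2}{\beta^2\varepsilon^4}\Big)\ \text{under moral hazard}$$
in the worst case (Theorem 5.3). Our protocol differs from earlier ones by the bonus, the lotteries and the status quo information. Theorem 5.4 shows that none of the three can be dropped.

### 1.1 Related Work

**Strategic MDPs and transportability.** The closest works are Yu, Yang and Fan (2022) and Hu et al. (2025). Our assumptions and theirs are not nested. We use richer experiments and coverage of types, while they assume that the instrument is already strong. Liao, Ren and Yang (2026) transport policies from several confounded sources under completeness conditions. Shavit, Edelman and Axelrod (2020) and Harris et al. (2022) study linear models with quadratic costs. Vo et al. (2026) redesign the interaction to reveal pre-strategic features, assuming log-normal costs and no outcome confounding.

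**Weak instruments.** Bennett et al. (2023) dispense with identification and closedness under a source condition. Lin and Syrgkanis (2026) obtain safe local improvements from arbitrarily poor instruments, with gains limited by what the instrument identifies. We design the instrument and reach the optimal policy.

**Choice behavior and identification.** Imbens and Angrist (1994) rule out cancellation by assuming monotonicity. Heckman and Pinto (2018) and Lee and Salanié (2018) use choice restrictions for multivalued treatments. Chassang, Padró i Miquel and Snowberg (2012) design experiments with lotteries and payments. The identity behind the validity of our instrument is classical in mechanism design (Rochet, 1987; Milgrom and Segal, 2002). To our knowledge, its use as an instrument and the resulting bound on instrument strength are new.

**Learning tools.** We use elimination (Jiang et al., 2017), the eluder dimension (Russo and Van Roy, 2013; Jin, Liu and Miryoosefi, 2021), and model-based pessimism (Uehara and Sun, 2022). Our bonus is a random Fourier feature (Rahimi and Recht, 2007), and its analysis uses the Fourier form of a kernel distance (Sriperumbudur et al., 2010).

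### 1.2 Notation

The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. We write $W_1$ for the 1-Wasserstein distance, $\hat\nu$ for the characteristic function of $\nu$, and $\mu(g)=\int g\,d\mu$. Throughout, we assume that all maxima and minima are attained by measurable selections. Ties may be broken by any fixed measurable rule.

### 1.3 Roadmap

Background is in §2, the model in §3, and the algorithm in §4. We state the upper and lower bounds in §5 and give applications in §6. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Complexity of a Function Class

For a class $\mathcal G$ of bounded functions, $\mathcal N(\eta)$ is the size of its smallest $\eta$-net in the supremum norm.

**Definition 2.1 (Eluder dimension).** $\dim(\mathcal G,\gamma)$ is the largest $N$ for which there exist $\Delta_1,\dots,\Delta_N\in\mathcal G-\mathcal G$ and signed measures $\mu_1,\dots,\mu_N$ of total variation norm at most one such that, for all $k\le N$,
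$$\sum_{l<k}\mu_l(\Delta_k)^2\le\gamma^2\qquad\text{and}\qquad|\mu_k(\Delta_k)|>\gamma .$$

This number depends only on the class and not on the agents.

### 2.2 The Envelope Formula

**Lemma 2.2.** Let $U(x)=\max_b\varphi_b(x)$ for $x\in\mathbb R$, where the $\varphi_b$ are differentiable with uniformly bounded derivatives. Then $U$ is Lipschitz, and for almost every $x$ we have $U'(x)=\varphi_b'(x)$ for every maximizer $b$ at $x$.

Indeed, a Lipschitz function is differentiable almost everywhere, and $U-\varphi_b\ge0$ attains its minimum at $x$. See Milgrom and Segal (2002).

## 3 Problem Setting

### 3.1 Model Formulation

We use the model of Yu, Yang and Fan (2022). States lie in $\mathbb R^{d_1}$, the law of $s_1$ is known, and the action and observation spaces are arbitrary. Step $h\le H$ proceeds as follows.

- The principal announces an action $a_h$.
- An agent arrives with a private type $i_h$, drawn independently of everything so far. He chooses a hidden action $b_h\in\arg\max_b u_h(s_h,a_h,i_h,b)$.
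- The principal sees an observation $o_h\sim F_h(\cdot\mid s_h,i_h,b_h)$.
- The outcome $y_h=(y_{h,0},\dots,y_{h,d_1})=(r_h,s_{h+1})$ has coordinates
$$y_{h,j}=g^*_{h,j}(s_h,a_h,o_h)+f_{h,j}(i_h)+\xi_{h,j}.\tag{1}$$

Here $f_{h,j}$ is the confounder, with $|f_{h,j}|\le1$, and the $\xi_{h,j}$ are independent $N(0,\sigma^2)$ variables. The last step has only a reward, so there are $L=H+(H-1)d_1$ pairs $(h,j)$.

**Assumption 3.1 (Realizability).** Every $g^*_{h,j}$ belongs to a known class $\mathcal G$ of functions with values in $[-1,1]$.

**Assumption 3.2 (Bounded stakes).** $|u_h(s,a,i,b)-u_h(s,a',i,b)|\le1$ for all arguments.

The second assumption sets the unit in which the bonus is measured. It places no restriction on the agent's costs.

### 3.2 Data Collection

Training uses a *source* population with type laws $P_h$ and confounders $f^P_{h,j}$. These are unknown, as are its utilities and channels. Fix a status quo action $a^0$ and a budget $\beta\in(0,1]$.

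During training, the principal may replace an action by an **offer** $(a,t,\psi)$. She commits to take $a$ with probability $t$ and $a^0$ otherwise, and to pay a bonus $\psi(o)\in[0,\beta]$. The agent maximizes
$$t\,u_h(s,a,i,b)+(1-t)\,u_h(s,a^0,i,b)+\int\psi(o)\,F_h(do\mid s,i,b).$$
An independent coin $\ell\sim\mathrm{Bernoulli}(t)$ is then tossed. The realized action $\tilde a$ is $a$ if $\ell=1$ and $a^0$ if $\ell=0$. The outcome follows (1) with action $\tilde a$, so the bonus affects it only through the agent's behavior.

### 3.3 Evaluation on the Target Population

The learned policy uses ordinary actions, with no announced lottery and no bonus. It is evaluated on a *target* population with type laws $Q_h$, confounders $f^Q_{h,j}$, and the same functions $g^*_{h,j}$. Let $J(\pi)$ be the expected total reward in the target and $\pi^*$ an optimal Markov policy. Define $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$.

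As in earlier work, the planner knows $Q_h$ and how target types respond. Let $F_h^a(\cdot\mid s,i)$ be the law of the observation when type $i$ responds to action $a$. Yu, Yang and Fan also give the planner the confounder $f^Q$. We give her the status quo outcome instead.

**Assumption 3.3 (Status quo, needed only if $H\ge2$).** The planner knows
$$m_{h,j}(s,i,o)=g^*_{h,j}(s,a^0,o)+f^Q_{h,j}(i)$$
for every $s$, $Q_h$-almost every $i$, and $F_h^{a^0}(\cdot\mid s,i)$-almost every $o$.

For a deterministic channel this is one number per state and type. For a noisy channel it is more informative, since it describes the outcome across the observations that the status quo produces.

We set $p=1$ if $F_h(\cdot\mid s,i,b)$ is always a point mass for target types, and $p=2$ otherwise. The case $p=1$ allows any randomness that the agent sees before acting, since that is part of his type. The case $p=2$ is moral hazard.

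## 4 The PEEL Algorithm

### 4.1 What Must Be Learned?

The function $g^*_{h,j}$ need not be identified. For example, no experiment separates the effect of a feature that agents cannot change from the confounder. Decisions depend only on the *change* in outcome when $a$ replaces $a^0$.

For a disagreement $\Delta\in\mathcal G-\mathcal G$, let $o^a\sim F^a_h(\cdot\mid s,i)$ and $o^0\sim F^{a^0}_h(\cdot\mid s,i)$. Define
$$e_{h,\Delta}(s,a,i)=W_1\big(\mathrm{Law}\,\Delta(s,a,o^a),\ \mathrm{Law}\,\Delta(s,a^0,o^0)\big),\qquad \bar e_{h,\Delta}(s)=\max_a\mathbb E_{i\sim Q_h}\big[e_{h,\Delta}(s,a,i)^p\big].$$
We need an experiment that separates two candidates whenever $\bar e_{h,\Delta}$ is large for their difference.

### 4.2 Envelope Instruments

Fix $\Omega\ge3$ and let $\Lambda=\frac12\log(1+\Omega^2)$, so that $\Lambda\ge1$. The function
$$q(\omega)=(\arctan\Omega-\arctan\omega)/\Lambda$$
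is a probability density on $[0,\Omega]$.

Given $(s,a,\Delta)$, write $\Delta_1=\Delta(s,a,\cdot)$ and $\Delta_0=\Delta(s,a^0,\cdot)$. The experiment $\mathsf E(s,a,\Delta)$ picks one of three designs uniformly at random: wave 0, wave 1, or the coin design.

- **Wave $\alpha\in\{0,1\}$.** Draw independently $t'\sim\mathrm{Unif}[\frac12,1]$, a phase $\tau\sim\mathrm{Unif}[0,2\pi]$, and a frequency $\omega\sim q$. Offer the lottery with $\mathbb P(\ell=\alpha)=t'$. The bonus and the instrument are
$$\psi(o)=\frac\beta2\big[1+\cos(\omega\Delta_\alpha(o)-\tau)\big],\qquad Z=-\frac{\mathbf 1\{\ell=\alpha\}}{2t'}\sin(\omega\Delta_\alpha(o)-\tau).$$
- **Coin.** Offer $(a,\frac12,0)$ and set $Z=(2\ell-1)\,\mathrm{sign}(\Delta_1(o)-\Delta_0(o))$.

In each design $|Z|\le1$. The waves detect effects that pass through the agent's behavior, and the coin detects the direct effect of the action.

**Theorem 4.1 (A valid and strong instrument).** Let Assumption 3.2 hold and let $|\Delta|\le2$. For every step, state, action and type, the experiment $\mathsf E(s,a,\Delta)$ has the following properties.

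1. $\mathbb E[Z\mid s,i]=0$.
2. The first stage $S(s,i):=\mathbb E[Z\,\Delta(s,\tilde a,o)\mid s,i]$ is nonnegative.
3. For $p=2$, and also for $p=1$ if the channel of type $i$ is deterministic,
$$e_{h,\Delta}(s,a,i)^p\lesssim\frac{\Lambda}{\beta}\,S(s,i)+\frac1\Omega .$$

The proof is in Appendix A. Property 1 removes every confounder $f(i)$. Property 2 lets us change the population. Property 3 takes the place of the ill-posedness assumption.

**Example 4.2 (Why $Z$ depends on the observation).** Let an agent start at a uniform point $z$ of the circle $\mathbb R/2\pi\mathbb Z$. He may stay, with utility $c\sim\mathrm{Unif}[-1,2]$, or move to $z+\zeta\varepsilon$, with utility $a\in\{0,1\}$. Here $\zeta$ is a uniform sign, and $z,c,\zeta$ are independent. Take $a^0=0$ and $\Delta=\cos$.

Under an offer $(1,t,\psi)$, he moves with probability $(1+t+\psi(z+\zeta\varepsilon)-\psi(z))/3$. Hence
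$$|\mathbb E\,\Delta(o)|=\tfrac23(1-\cos\varepsilon)\,\big|\mathbb E[\psi(z)\cos z]\big|\le\beta\varepsilon^2/3 .$$
So an instrument bounded by one that depends only on the offer has first stage $O(\beta\varepsilon^2)$, however the offers are designed. The average of $e_{h,\Delta}$ is of order $\varepsilon$. For small $\varepsilon$, Theorem 4.1 with $\Omega=\varepsilon^{-2}$ therefore gives a first stage of order at least $\beta\varepsilon/\log(1/\varepsilon)$.

### 4.3 The Full Algorithm

**Candidate models.** Suppose $H\ge2$. Let $\mathcal V^1_{h,j}$ consist of those $g\in\mathcal G$ for which $m_{h,j}(s,i,o^0)-g(s,a^0,o^0)$ is almost surely constant in $o^0$, for all $s$ and $Q_h$-almost all $i$. Call the constant $f_g(s,i)$. When $p=1$, every $g$ qualifies.

If $H=1$, let $\mathcal V^1_{1,0}=\mathcal G$ and $f_g(s,i)=-\mathbb E[g(s,a^0,o^0)]$.

A model $M=(g_{h,j})$ replaces $g^*_{h,j}+f^Q_{h,j}$ by $g_{h,j}+f_{g_{h,j}}$ in the target dynamics. The planner can compute its value $J(M,\pi)$. For $M^*=(g^*_{h,j})$ we have $J(M^*,\pi)=J(\pi)$ when $H\ge2$. When $H=1$, the two differ by a constant that does not depend on $\pi$.

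**Parameters.** The inputs are $\gamma,\delta\in(0,1)$ and any behavior policy $\pi^b$. For a large absolute constant $c_0$, set
$$d=1\vee\dim(\mathcal G,\gamma),\quad T=Ld+1,\quad\eta=\frac{\gamma}{12\sqrt d},\quad\Omega=\frac3\gamma,\quad n=\Big\lceil\frac{c_0(1+\sigma^2)}{\eta^2}\log\frac{LT\mathcal N(\eta)}{\delta}\Big\rceil .$$

**Rounds.** Write $\mathcal M_k=\prod_{h,j}\mathcal V^k_{h,j}$. In round $k=1,\dots,T$, choose a Markov policy
$$\pi_k\in\arg\max_\pi\ \max_{M,M'\in\mathcal M_k}|J(M,\pi)-J(M',\pi)|.$$
To *draw a state* at step $h$, start a new source episode and follow $\pi^b$ or $\pi_k$, chosen by a fair coin, until step $h$. For each $(h,j)$, do the following.

1. Draw $n$ states. Choose $\Delta^k_{h,j}\in\mathcal V^k_{h,j}-\mathcal V^k_{h,j}$ to maximize the sample mean of $\bar e_{h,\Delta}$.
2. Draw $n$ fresh states. At each state $s$, run $\mathsf E(s,a,\Delta^k_{h,j})$ with an action $a$ that attains $\bar e_{h,\Delta^k_{h,j}}(s)$.
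3. With $\mathbb E_n$ the mean over these experiments, set
$$\mathcal V^{k+1}_{h,j}=\Big\{g\in\mathcal V^k_{h,j}:\ \big|\mathbb E_n\big[Z\,(y_{h,j}-g(s,\tilde a,o))\big]\big|\le3\eta\Big\}.$$

The output is $\hat\pi\in\arg\max_\pi\min_{M\in\mathcal M_{T+1}}J(M,\pi)$. If a candidate set becomes empty, any policy is returned.

## 5 Theoretical Results

### 5.1 Suboptimality under General Function Approximation

Let $\rho_h^{\pi,P}$ and $\rho_h^{\pi,Q}$ be the laws of $s_h$ under $\pi$ in the source and the target. Define
$$C_{\rm type}=\max_h\Big\|\frac{dQ_h}{dP_h}\Big\|_\infty,\qquad C_b=\max_h\Big\|\frac{d\rho_h^{\pi^*,Q}}{d\rho_h^{\pi^b,P}}\Big\|_\infty,\qquad C_{\rm tr}=\sup_{\pi}\max_h\Big\|\frac{d\rho_h^{\pi,Q}}{d\rho_h^{\pi,P}}\Big\|_\infty,$$
and let $C=C_{\rm type}\min\{C_b,C_{\rm tr}\}$.

The coefficient $C_b$ is a single-policy concentrability in the spirit of Yu, Yang and Fan. The coefficient $C_{\rm tr}$ is a transfer term in the spirit of Hu et al. Only one of them must be finite, and both equal one when $H=1$. PEEL does not need to know $C$.

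**Theorem 5.1.** Let Assumptions 3.1–3.3 hold, and let $d$ and $\mathcal N(\eta)$ be finite. PEEL uses
$$K\lesssim\frac{(1+\sigma^2)L^2d^2}{\gamma^2}\log\frac{LT\mathcal N(\eta)}\delta$$
episodes. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\lesssim B\Big(\frac{C\,\gamma\log(3/\gamma)}{\beta}\Big)^{1/p},\qquad\text{where }B=H+\frac{4(H-1)^2d_1}{\sigma}.$$

The proof is in Appendix B. The source population enters the bound only through $C$.

#### 5.1.1 Example: Linear and Kernel Classes

Let $\mathcal G=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|_2\le1\}$, where $\phi$ takes values in the unit ball of $\ell_2$. Let $D(x)$ be the least $D\ge1$ such that $\sup\sum_{k>D}\phi_k^2\le x^2/20$.

**Corollary 5.2.** We have $\dim(\mathcal G,\gamma)\lesssim D(\gamma)\log(3/\gamma)$ and $\log\mathcal N(\eta)\lesssim D(\eta)\log(3/\eta)$. Theorem 5.1 therefore gives the following.

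- If $\phi$ has $D$ coordinates, then
$$\mathrm{SubOpt}(\hat\pi)=\tilde O\bigg(B\Big(\frac{(1+\sigma)L\,D^{3/2}\,C}{\beta\sqrt K}\Big)^{1/p}\bigg).$$
- If the tail of $\phi$ decays exponentially, the same bound holds with $D$ polylogarithmic in $K$.
- If $D(x)\lesssim x^{-r}$, then $K=\tilde O\big((1+\sigma^2)L^2\gamma^{-2-3r-r^2/2}\big)$, so the suboptimality decays polynomially in $K$.

The last two cases cover kernels with bounded eigenfunctions and exponential or polynomial eigenvalue decay. For comparison, the guarantee of PLAN under polynomial decay is only logarithmic in $K$ when the instrument is exponentially weak.

### 5.2 Lower Bounds

The next two theorems apply to every learner that uses $K$ episodes, with arbitrary adaptive offers unless stated otherwise.

**Theorem 5.3.** Let $C\ge4$, $\beta\in(0,1]$, $K\ge1$ and $p\in\{1,2\}$. There are two instances with $H=1$, two actions, two observations, $|\mathcal G|=2$ and coverage at most $C$. Their channels are deterministic if $p=1$. They agree on $Q$, on the target's responses and on the status quo outcomes. On one of them, any given learner has
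$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\frac18\min\Big\{1,\frac{C}{8\beta\sqrt K}\Big\}^{1/p}.$$

For these instances $L=B=d=1$. Thus Theorem 5.1 is optimal in $K$, $\beta$ and $C$ simultaneously, up to logarithms.

**Theorem 5.4.** In each setting below there are two instances, with deterministic channels and $C=4$, that the learner cannot distinguish. For every $K$, any learner has $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge1/8$ on one of them.

1. Lotteries are allowed, but bonuses are not.
2. Bonuses with $\beta<1/2$ are allowed, but offers must have $t\in\{0,1\}$.
3. Both are allowed and $H=2$, but the planner is given $f^Q$ in place of Assumption 3.3.

Both theorems are proved in Appendix D.

## 6 Applications

### 6.1 Strategic Regression and Classification

Suppose that an action is a score $a:\mathcal O\to[0,1]$, that the agent maximizes his expected score minus a private cost, and that the score has no direct effect on the outcome. An offer $(a,t,\psi)$ then induces the same behavior as publishing the single score $ta+(1-t)a^0+\psi$, and the coin $\ell$ can be tossed privately.

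No payment or actual lottery is needed here. The principal only averages two scores and adds a nonlinear perturbation of size $\beta$. If agents control their features, Corollary 5.2 gives the rate $1/\sqrt K$ for linear outcomes, with arbitrary costs and no rank condition on the responses.

### 6.2 Noncompliant Customers

Suppose that the action is a promotion and the observation is the product the customer chooses, so that $o=b$ and $p=1$. The bonus is a coupon. When there are more products than promotions, conditional means given the promotion cannot identify unrestricted product effects. PEEL still attains the rate $1/\sqrt K$ for any finite-dimensional linear class.

## 7 Conclusion

Small bonuses and lotteries turn the agents' rationality into an instrument, and ill-posedness then disappears from the sample complexity of strategic MDPs. The optimal rate is set by coverage, by the size of the bonus, and by whether there is moral hazard.

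We do not claim that the dependence on $H$ or on the class dimension is optimal. Like PLAN, PEEL relies on optimization oracles. Efficient implementations and agents who only approximately maximize utility remain open.

## Appendix A. Proof of Theorem 4.1

We use two lemmas, proved in §A.1 and §A.2. The first shows that a bonus has option value along any path of lotteries whose endpoint choices it distinguishes.

**Lemma A.1.** Let $u_t(b)=u_0(b)+t\,\varsigma(b)$ with $|\varsigma|\le1$, and let $b_t$ be any maximizer of $u_t$. For a function $v$ with $|v|\le\frac12$, define
$$\mathrm{OV}_v(t)=\max_b(u_t+v)+\max_b(u_t-v)-2\max_bu_t .$$
Then $\mathbb E_{t\sim\mathrm{Unif}[1/2,1]}\,\mathrm{OV}_v(t)\ge\frac16\big(v(b_1)-v(b_{1/2})\big)^2$.

**Lemma A.2.** For probability laws $\nu,\nu'$ on $[-2,2]$, let
$$\mathcal D(\nu,\nu')=\int_0^\infty\frac{|\hat\nu(\omega)-\hat\nu'(\omega)|^2}{1+\omega^2}\,d\omega .$$
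Then $W_1(\nu,\nu')^2\le13\,\mathcal D(\nu,\nu')$. If both laws are point masses, then also $W_1(\nu,\nu')\le2\,\mathcal D(\nu,\nu')$.

*Proof of Theorem 4.1.* Fix $h,s,a,i$, and write $F_b=F_h(\cdot\mid s,i,b)$. Let $b^1$, $b^0$ and $\bar b$ be the agent's responses to $a$, to $a^0$, and to the offer $(a,\frac12,0)$. Let $S_0$, $S_1$ and $S_c$ be the first stages of the three designs, so that $S=(S_0+S_1+S_c)/3$.

For $\alpha\in\{0,1\}$, let $\nu_\alpha$ and $\bar\nu_\alpha$ be the laws of $\Delta_\alpha(o)$ under $F_{b^\alpha}$ and $F_{\bar b}$. We analyze wave 1. Wave 0 is identical after exchanging the two actions.

**Step 1: validity.** Let $u_t$ be the agent's utility under the lottery that gives $a$ probability $t$. Dropping the constant $\beta/2$ from the bonus, set
$$v_{\omega,\tau}(b)=\frac\beta2\int\cos(\omega\Delta_1-\tau)\,dF_b,\qquad U(t,\omega,\tau)=\max_b\{u_t(b)+v_{\omega,\tau}(b)\}.$$
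Let $\hat b$ be the agent's choice. Given $(t,\omega,\tau)$, the coin is independent of $o$, and $\mathbf 1\{\ell=1\}/(2t)$ has mean $\frac12$. Lemma 2.2 gives
$$\mathbb E[Z\mid t,\omega,\tau]=-\frac12\int\sin(\omega\Delta_1-\tau)\,dF_{\hat b}=-\frac{\partial_\tau U}{\beta},\tag{2}$$
$$\mathbb E[Z\Delta(s,\tilde a,o)\mid t,\omega,\tau]=-\frac12\int\Delta_1\sin(\omega\Delta_1-\tau)\,dF_{\hat b}=\frac{\partial_\omega U}{\beta}.\tag{3}$$
Equation (2) holds for almost every $\tau$ at each $(t,\omega)$, and (3) holds for almost every $\omega$ at each $(t,\tau)$. Since $U$ is Lipschitz and $2\pi$-periodic in $\tau$, the right side of (2) integrates to zero. Hence $Z$ has mean zero in this design.

**Step 2: the first stage is an option value.** Let $\Phi(\omega)=\mathbb E_{t,\tau}[U(t,\omega,\tau)-U(t,0,\tau)]$. We integrate (3) by parts against $q$, using $q(\Omega)=0$ and $q'(\omega)=-1/(\Lambda(1+\omega^2))$. This yields
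$$S_1=\frac1{\beta\Lambda}\int_0^\Omega\frac{\Phi(\omega)}{1+\omega^2}\,d\omega.\tag{4}$$

**Step 3: the option value is large.** We have $\mathbb E_\tau U(t,0,\tau)=\max_bu_t(b)$ and $v_{\omega,\tau+\pi}=-v_{\omega,\tau}$. Therefore $\Phi(\omega)=\frac12\mathbb E_{t,\tau}\mathrm{OV}_{v_{\omega,\tau}}(t)$. By Assumption 3.2, Lemma A.1 applies with $b_1=b^1$ and $b_{1/2}=\bar b$. It gives
$$\Phi(\omega)\ge\frac1{12}\mathbb E_\tau\big(v_{\omega,\tau}(b^1)-v_{\omega,\tau}(\bar b)\big)^2=\frac{\beta^2}{96}\,\big|\hat\nu_1(\omega)-\hat{\bar\nu}_1(\omega)\big|^2 .$$
The equality holds because the difference is a sinusoid in $\tau$ with amplitude $\frac\beta2|\hat\nu_1(\omega)-\hat{\bar\nu}_1(\omega)|$.

Substituting in (4) shows $S_1\ge0$. Frequencies above $\Omega$ contribute at most $4/\Omega$ to $\mathcal D$. So for both waves,
$$S_\alpha\ge0,\qquad\mathcal D(\nu_\alpha,\bar\nu_\alpha)\le\frac{96\Lambda}{\beta}S_\alpha+\frac4\Omega.\tag{5}$$

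**Step 4: the coin design.** Here $\ell$ is fair and independent of $o\sim F_{\bar b}$. Thus $Z$ has mean zero and $S_c=\frac12\int|\Delta_1-\Delta_0|\,dF_{\bar b}\ge0$. This completes the proof of properties 1 and 2.

Coupling through a common $o$ gives $W_1(\bar\nu_1,\bar\nu_0)\le2S_c$. By the triangle inequality,
$$e_{h,\Delta}(s,a,i)=W_1(\nu_1,\nu_0)\le W_1(\nu_1,\bar\nu_1)+2S_c+W_1(\bar\nu_0,\nu_0).$$
Raise this to the power $p$, and apply Lemma A.2 and (5) to the outer terms. When the channel is deterministic, all four laws are point masses. For the middle term, use $S_c\le2$ and $\Lambda/\beta\ge1$. Property 3 follows. ∎

### A.1 Proof of Lemma A.1

Evaluating both perturbed maxima at $b_t$ shows $\mathrm{OV}_v\ge0$. So we may assume that $x=|v(b_1)-v(b_{1/2})|$ lies in $(0,1]$. Adding the optimality inequalities at two values of $t$ shows that $\varsigma(b_t)$ is nondecreasing.

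Split $[\frac12,1]$ into $N$ equal intervals. Let $[t_-,t_+]$ be one of them, write $b_\pm=b_{t_\pm}$, and take $t\in[t_-,t_+]$. Since $b_-$ is optimal at $t_-$,
$$u_t(b_t)-u_t(b_-)\le(t-t_-)\big(\varsigma(b_t)-\varsigma(b_-)\big)\le\frac{\varsigma(b_t)-\varsigma(b_-)}{2N}.$$
In the same way, $u_t(b_t)-u_t(b_+)\le(\varsigma(b_+)-\varsigma(b_t))/(2N)$.

Evaluate $u_t+v$ at whichever of $b_\pm$ has the larger $v$, and $u_t-v$ at the other. This gives
$$\mathrm{OV}_v(t)\ge|v(b_+)-v(b_-)|-\frac{\varsigma(b_+)-\varsigma(b_-)}{2N}.$$
Over the $N$ intervals, the first terms sum to at least $x$ and the increments of $\varsigma$ sum to at most $2$. Hence $\mathbb E_t\mathrm{OV}_v(t)\ge\frac1N(x-\frac1N)$. Taking $N=\lceil2/x\rceil\le3/x$ gives the bound $x^2/6$. ∎

### A.2 Proof of Lemma A.2

Let $\varphi$ be 1-Lipschitz on $[-2,2]$ with $\varphi(0)=0$. Extend it linearly so that it vanishes at $\pm4$, and by zero beyond. Then $\int(\varphi^2+\varphi'^2)\le40$. Fourier inversion, Cauchy–Schwarz and Plancherel's identity give
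$$\big(\nu(\varphi)-\nu'(\varphi)\big)^2\le\int(\varphi^2+\varphi'^2)\cdot\frac1{2\pi}\int_{\mathbb R}\frac{|\hat\nu-\hat\nu'|^2}{1+\omega^2}\,d\omega\le\frac{40}\pi\,\mathcal D(\nu,\nu').$$
Kantorovich duality proves the first claim.

For point masses at distance $x\le4$,
$$\mathcal D=\int_0^\infty\frac{2-2\cos\omega x}{1+\omega^2}\,d\omega=\pi(1-e^{-x})\ge x/2,$$
where the inequality follows from concavity on $[0,4]$. ∎

## Appendix B. Proof of Theorem 5.1

Let $\bar\rho_{k,h}=\frac12(\rho_h^{\pi^b,P}+\rho_h^{\pi_k,P})$ be the law of a drawn state. Conditionally on everything before step 2 of round $k$ for $(h,j)$, define
$$\mu^k_{h,j}(g)=\mathbb E[Z\,g(s,\tilde a,o)].$$
Since $|Z|\le1$, this is a signed measure of total variation norm at most one. The following two lemmas are proved in §B.1 and §B.2.

**Lemma B.1.** With probability at least $1-\delta$, the following hold for all $k,h,j$.

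(a) For all $\Delta\in\mathcal G-\mathcal G$, the sample mean in step 1 is within $65\eta$ of $\mathbb E_{\bar\rho_{k,h}}\bar e_{h,\Delta}$.

(b) For all $g\in\mathcal G$, $\big|\mathbb E_n[Z(y_{h,j}-g)]-\mu^k_{h,j}(g^*_{h,j}-g)\big|\le3\eta$.

**Lemma B.2.** For every Markov policy $\pi$ and every $M=(g_{h,j})\in\mathcal M_1$,
$$|J(M,\pi)-J(M^*,\pi)|\le B\max_{h,j}\Big(\mathbb E_{\rho_h^{\pi,Q}}\,\bar e_{h,\,g_{h,j}-g^*_{h,j}}\Big)^{1/p}.$$

*Proof of Theorem 5.1.* The algorithm uses at most $2nLT$ episodes, which gives the bound on $K$. We work on the event of Lemma B.1.

**Step 1: survivors agree on past experiments.** By (b), $g^*_{h,j}$ is never eliminated. Every $g\in\mathcal V^{l+1}_{h,j}$ satisfies $|\mu^l_{h,j}(g-g^*_{h,j})|\le6\eta$. The candidate sets are nested, so
$$|\mu^l_{h,j}(\Delta^k_{h,j})|\le12\eta=\gamma/\sqrt d\qquad\text{for all }l<k.\tag{6}$$

**Step 2: some round has small first stages.** Call round $k$ *informative* for $(h,j)$ if $\mu^k_{h,j}(\Delta^k_{h,j})>\gamma$. If there were $d+1$ such rounds, then by (6) they would form a sequence as in Definition 2.1. This would contradict $d\ge\dim(\mathcal G,\gamma)$. Since $T=Ld+1$, some round $k$ is informative for no pair $(h,j)$. Fix this round.

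**Step 3: change of population.** Let $S(s,i)$ be the first stage of the experiment run at state $s$ for $(h,j)$ in round $k$. It is nonnegative by Theorem 4.1, so
$$\mathbb E_{s\sim\bar\rho_{k,h},\,i\sim Q_h}S\le C_{\rm type}\,\mathbb E_{s\sim\bar\rho_{k,h},\,i\sim P_h}S=C_{\rm type}\,\mu^k_{h,j}(\Delta^k_{h,j})\le C_{\rm type}\,\gamma .$$
Put $\varrho=C_{\rm type}\Lambda\gamma/\beta$, and note that $\varrho\ge\gamma$. Property 3 of Theorem 4.1 and the choice of action give $\mathbb E_{\bar\rho_{k,h}}\bar e_{h,\Delta^k_{h,j}}\lesssim\varrho$. Since $\Delta^k_{h,j}$ maximizes the sample mean, (a) yields
$$\mathbb E_{\bar\rho_{k,h}}\bar e_{h,\Delta}\lesssim\varrho\qquad\text{for all }h,j\text{ and all }\Delta\in\mathcal V^k_{h,j}-\mathcal V^k_{h,j}.\tag{7}$$

**Step 4: values.** We have $\rho_h^{\pi^*,Q}\le2C_b\,\bar\rho_{k,h}$. By (7) and Lemma B.2, every $M\in\mathcal M_k$ satisfies
$$|J(M,\pi^*)-J(M^*,\pi^*)|\lesssim B(C_b\,\varrho)^{1/p}.\tag{8}$$

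We also have $\rho_h^{\pi_k,Q}\le2C_{\rm tr}\,\bar\rho_{k,h}$. The same argument shows that any two models in $\mathcal M_k$ agree on the value of $\pi_k$ up to a constant times $B(C_{\rm tr}\varrho)^{1/p}$. By the choice of $\pi_k$, they agree at least as well on the value of $\pi^*$. Since $M^*\in\mathcal M_k$, (8) also holds with $C_{\rm tr}$ in place of $C_b$.

Finally, $M^*\in\mathcal M_{T+1}\subseteq\mathcal M_k$, so
$$J(M^*,\hat\pi)\ge\min_{M\in\mathcal M_{T+1}}J(M,\hat\pi)\ge\min_{M\in\mathcal M_{T+1}}J(M,\pi^*)\ge\min_{M\in\mathcal M_{k}}J(M,\pi^*).$$
Combining this with (8) and $\Lambda\lesssim\log(3/\gamma)$ proves the theorem. ∎

### B.1 Proof of Lemma B.1

Given the past, the $n$ episodes of each batch are independent and identically distributed.

(a) The function $\bar e_{h,\Delta}$ takes values in $[0,16]$ and is 16-Lipschitz in $\Delta$ for the supremum norm. The class $\mathcal G-\mathcal G$ has a $2\eta$-net of size at most $\mathcal N(\eta)^2$. Hoeffding's inequality bounds the deviation on the net by $\eta$, and passing to the whole class adds at most $64\eta$.

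(b) Property 1 of Theorem 4.1 gives $\mathbb E[Zf^P_{h,j}(i)]=0$, and $\mathbb E[Z\xi_{h,j}]=0$ by independence. So $Z(y_{h,j}-g)$ has mean $\mu^k_{h,j}(g^*_{h,j}-g)$. It is sub-Gaussian with variance proxy $O(1+\sigma^2)$. The deviation is at most $\eta$ on an $\eta$-net of $\mathcal G$, and hence at most $3\eta$ on $\mathcal G$.

By the choice of $n$, each of these $2LT$ statements fails with conditional probability at most $\delta/(2LT)$. A union bound finishes the proof. ∎

### B.2 Proof of Lemma B.2

Write $\Delta_{h,j}=g_{h,j}-g^*_{h,j}$ and $e_{h,j}=e_{h,\Delta_{h,j}}$.

Suppose first that $H\ge2$. Given $(s,a,i,o)$, the means of $y_{h,j}$ under $M$ and $M^*$ differ by
$$\Delta_{h,j}(s,a,o)-\Delta_{h,j}(s,a^0,o^0).$$
The second term is almost surely constant in $o^0$, by the definition of $\mathcal V^1_{h,j}$. The $W_1$ distance to a point mass is the mean absolute deviation from that point. So the absolute difference of the means, averaged over $o\sim F_h^a(\cdot\mid s,i)$, equals $e_{h,j}(s,a,i)$.

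Mean rewards under $M$ are bounded by $4$, so its value functions satisfy $|V^{M,\pi}_{h+1}|\le4(H-1)$. The total variation distance between $N(x,\sigma^2I)$ and $N(x',\sigma^2I)$ is at most $\|x-x'\|_1/(2\sigma)$. Telescoping $V^{M,\pi}_h$ along a trajectory of $\pi$ in the true target gives
$$|J(M,\pi)-J(M^*,\pi)|\le\sum_{h=1}^H\mathbb E\,e_{h,0}+\frac{4(H-1)}\sigma\sum_{h=1}^{H-1}\sum_{j=1}^{d_1}\mathbb E\,e_{h,j},\tag{9}$$
where the expectations are over $s\sim\rho_h^{\pi,Q}$, $a\sim\pi_h(\cdot\mid s)$ and $i\sim Q_h$.

If $H=1$, the mean rewards given $(s,a,i)$ differ by $\mathbb E\Delta_{1,0}(s,a,o^a)-\mathbb E\Delta_{1,0}(s,a^0,o^0)$. This is at most $e_{1,0}(s,a,i)$ in absolute value, so (9) holds again.

Jensen's inequality gives $\mathbb E\,e_{h,j}\le(\mathbb E_{\rho_h^{\pi,Q}}\bar e_{h,\Delta_{h,j}})^{1/p}$, which proves the lemma. ∎

## Appendix C. Proof of Corollary 5.2

We use the standard elliptical potential argument. Take a sequence of length $N$ as in Definition 2.1, with $\Delta_k=\langle\theta_k,\phi\rangle$ and $\|\theta_k\|_2\le2$. Put
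$$x_k=\int\phi\,d\mu_k,\qquad A_k=\frac{\gamma^2}4I+\sum_{l<k}x_lx_l^\top .$$
Then $\theta_k^\top A_k\theta_k\le2\gamma^2$ and $|\langle\theta_k,x_k\rangle|>\gamma$. By Cauchy–Schwarz, $x_k^\top A_k^{-1}x_k>\frac12$. With $\Gamma$ the Gram matrix of $x_1,\dots,x_N$, the matrix determinant lemma gives
$$N\log\tfrac32\le\log\det(I+4\gamma^{-2}\Gamma).$$

Let $D=D(\gamma)$. Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the Gram matrix of the first $D$ coordinates. Then $\Gamma_1$ has rank at most $D$ and trace at most $N$, and $\Gamma_2$ has trace at most $N\gamma^2/20$. For positive semidefinite $X$ and $Y$, we have $\log\det(I+X+Y)\le\log\det(I+X)+\mathrm{tr}\,Y$. Hence
$$N\log\tfrac32\le D\log\Big(1+\frac{4N}{D\gamma^2}\Big)+\frac N5 .$$
Since $\log\frac32>\frac25$, this forces $N\lesssim D\log(3/\gamma)$.

For the covering number, take an $\eta/2$-net of the unit ball in the first $D(\eta)$ coordinates. The remaining coordinates contribute at most $\eta/\sqrt{20}$ in the supremum norm. Thus $\mathcal N(\eta)\le(1+4/\eta)^{D(\eta)}$. The three rates follow by substitution into Theorem 5.1. ∎

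## Appendix D. Proofs of Theorems 5.3 and 5.4

**The instances.** Let actions and observations lie in $\{0,1\}$, with $a^0=0$. Put $\bar o=1-1/C$. For $\theta\in\{-\frac12,\frac12\}$, the reward function is $g_\theta(s,a,o)=\theta(o-\bar o)$. The source has four groups.

| Group | Mass | Initial observation | Confounder | Mean reward |
|---|---|---|---|---|
| risers | $1/C$ | $0$ | $\theta\bar o$ | $\theta o$ |
| fallers | $1/C$ | $1$ | $\theta\bar o$ | $\theta o$ |
| stayers | $\bar o/2-1/C$ | $1$ | $\theta\bar o$ | $\theta$ |
| decoys | $\bar o/2$ | $1$ | $\theta(\bar o-2)$ | $-\theta$ |

The source confounder is bounded by one and has mean zero.

Fix $\kappa,\lambda\in(0,1]$. A fraction $\kappa$ of the risers and of the fallers is *mobile*, and all other agents keep their initial observation. A mobile agent has a private $c\sim\mathrm{Unif}[0,1]$. He either rests, with utility $c$, or works, with utility $a$. Work flips his observation with probability $\lambda$.

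The target consists of the risers, so $C_{\rm type}=C$. Its status quo outcome is zero for both values of $\theta$. In the target, action $0$ has value $0$ and action $1$ has value $\theta\kappa\lambda$.

**The information in one episode.** Consider an offer that gives action $1$ probability $t$, and put $x=\psi(1)-\psi(0)$. Let $[\cdot]$ denote truncation to $[0,1]$. Mobile risers work with probability $[t+\lambda x]$, and mobile fallers with probability $[t-\lambda x]$. The net flow into $o=1$ is
$$\chi=\frac{\kappa\lambda}C\big([t+\lambda x]-[t-\lambda x]\big),\qquad|\chi|\le\min\Big\{\frac1C,\ \frac{2\beta\kappa\lambda^2}C\Big\}.$$

The pair (observation, mean reward) takes the values $(0,0)$, $(1,\theta)$ and $(1,-\theta)$ with probabilities $1/C-\chi$, $\bar o/2+\chi$ and $\bar o/2$. Changing the sign of $\theta$ swaps the last two probabilities. Both are at least $1/8$, since $C\ge4$.

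The coin and the Gaussian noise are independent of this pair, and their laws do not depend on $\theta$. So the Kullback–Leibler divergence for one episode is at most
$$\chi\log(1+2\chi/\bar o)\le8\chi^2.$$
By the chain rule and Pinsker's inequality, the two laws of the whole transcript satisfy
$$\mathrm{TV}\le4\beta\kappa\lambda^2\sqrt K/C .$$

**The two-point bound.** The two instances have opposite optimal actions, with value gap $G=\kappa\lambda/2$. Let $w\in[0,1]$ be the probability that $\hat\pi$ gives to action $1$. The two expected suboptimalities sum to $G(1-\mathbb E_{1/2}w+\mathbb E_{-1/2}w)$. Therefore
$$\max_\theta\mathbb E_\theta\,\mathrm{SubOpt}(\hat\pi)\ge\frac G2(1-\mathrm{TV}).\tag{10}$$

*Proof of Theorem 5.3.* Let $z=\min\{1,C/(8\beta\sqrt K)\}$. For $p=1$ take $(\kappa,\lambda)=(z,1)$, which makes every channel deterministic. For $p=2$ take $(\kappa,\lambda)=(1,\sqrt z)$. In both cases $\kappa\lambda^2=z$, so $\mathrm{TV}\le\frac12$. Then (10) gives the lower bound $\kappa\lambda/8=z^{1/p}/8$. ∎

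*Proof of Theorem 5.4.* Take $C=4$ and $\kappa=\lambda=1$. In each setting we arrange that $\chi=0$ for every permitted offer, so that $\mathrm{TV}=0$.

1. Without bonuses, $x=0$ and hence $\chi=0$. Inequality (10) gives $1/4$.

2. Give every mobile agent $c=\frac12$. Since $|x|<\frac12$, nobody works at $t=0$ and every mobile agent works at $t=1$. Again $\chi=0$, and (10) gives $1/4$.

3. Let $d_1=\sigma=1$. The first step has mean reward zero, no confounder, and transition $s_2=2a_1-1+\xi$. We add these two functions to $\mathcal G$. At the second step, use the groups above, but let no agent affect his observation. Risers display $\mathbf 1\{s_2>0\}$ and fallers display $\mathbf 1\{s_2\le0\}$. Then $\chi=0$ in every state.

   Set $f^Q=0$ in both instances and reveal this to the planner. The state laws agree in the two populations, so $C_{\rm tr}=1$. The target value is $\theta(\mathbb P(s_2>0)-\bar o)$. The optimal first actions are therefore opposite, with gap $G=\frac12\mathbb P(|\xi|<1)>\frac13$. Inequality (10) gives at least $1/6$. ∎
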